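\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\BJ}{\mathsf{J}}
\newcommand{\hL}{\widehat L}
\newcommand{\ha}{\widehat\alpha}
\newcommand{\dk}{\frac{d\kappa}{\kappa}}

\title{Width Thresholds for Virasoro Symmetry\\ in Neural Network Field Theories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the width $N$ at which a logarithmic-kernel cosine network reproduces the $c=1$ Virasoro algebra, when the width, the spectral cutoffs and the number $L$ of oscillators vary together. Let $\ell$ be the logarithmic length of the spectral window. For radially averaged contours, and $L$ small compared with the upper edge of the spectral plateau, the oscillator pairing converges in relative Frobenius norm if and only if $N/(\ell L)\to\infty$. With one more factor of $\log(2L)$, the Fock readout exists with high probability, and its Sugawara generators satisfy the Virasoro relations with vanishing energy-weighted error on all levels supported by the mode window. Current correlators converge as distributions at separated points if and only if $N/\ell\to\infty$. For smooth spectral windows the same threshold governs all correlators of currents and stress tensors, also in the presence of smeared radial charges. For fixed circles, fixed $L$ and a raised-cosine window with ultraviolet cutoff $\Lambda$, the exact pairing threshold is $N\gg\Lambda^2/\ell$. The explicit sufficient condition known in that setting was $N\gg\ell^2\Lambda^4$.
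\end{abstract}

\section{Introduction}
\label{sec:introduction}

We obtain the Virasoro algebra from a neural free field in a single limit, in which the network widens, the regulator is removed and the number of oscillators increases. The width that this requires is logarithmic in the cutoff and nearly linear in the number of oscillators. Lower bounds show that both dependences are necessary for our contour modes.

Neural network field theory computes correlation functions as averages over network parameters \cite{HMS}, and random cosine features \cite{RR} give it a direct description of free fields \cite{Halverson}. In two dimensions they lead to worldsheet theories \cite{FH} and affine currents \cite{CRS}. Our starting point is Robinson's construction \cite{Robinson}. There a momentum density proportional to $|k|^{-2}$ produces a chiral current, the difference between two nested contour integrals of its kernel produces the Heisenberg pairing, and the Sugawara formula gives $c=1$. The correlators are identified in an iterated limit, with the width sent to infinity first. The pairing is also controlled in a joint limit, for a fixed number $L$ of oscillators on fixed circles. The explicit sufficient condition is
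\begin{equation}
N\gg\ell^2\Lambda^4 ,
\label{eq:old}
\end{equation}
where $\Lambda$ is the ultraviolet cutoff and $\ell\asymp\log\Lambda$. The constant in that estimate grows exponentially with $L$. Growing levels, merging contours and the joint limit of higher correlators are left open in \cite{Robinson}.

We treat these three questions. Without changing the ensemble, we average the contour for mode $m$ over radii within a distance of order $1/|m|$ from the unit circle. For modes well below the upper edge of the spectral plateau, the pairing then converges in the norm of \cite{Robinson} exactly when
\begin{equation}
N\gg\ell L .
\end{equation}
If $N\gg\ell L\log(2L)$, it converges in a weighted operator norm, which controls the Virasoro generators up to levels of order $L$. The averaging is essential: for the fixed circles and the window of \cite{Robinson}, we show that the sharp form of \eqref{eq:old} is $N\gg\Lambda^2/\ell$. For smeared current correlators the necessary and sufficient condition is $N\gg\ell$. When the window is smooth, this condition also gives every correlator of the neural stress tensor.

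The interplay of width and cutoff has been examined for other observables. Cutoff-enhanced finite-width corrections were found in \cite{SV}. Zhang \cite{Zhang} expands the correlators of a massive scalar in single-feature moments and finds corrections in powers of $(\log\Lambda)/N$ in two dimensions. Our correlator expansion is of the same kind. The additional difficulty for the stress tensor is that its corrections have non-integrable poles at separated points. Finite-width corrections to current and stress-tensor correlators are computed in \cite{CRS}, where the continuum theory is again an iterated limit. Frank \cite{Frank} shows that the two limits commute for finite-volume $\phi^4_2$, using at least a constant times $(j+1)2^{4j}$ features in the $j$th dyadic shell.

Section~\ref{sec:architecture} fixes the ensemble. Section~\ref{sec:pairing} states the results for the pairing and the Virasoro action, and section~\ref{sec:correlators} those for correlators. The proofs are given in the appendices.

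Several methods are borrowed. The ordering discontinuity and the Fock readout are those of \cite{Robinson}. Bounding the leverage of one feature, applying matrix concentration and sampling according to leverage are standard in kernel approximation \cite{Bach,Avron}. Our operator estimate is modelled on the linear energy bounds of \cite{GW,BSM}. The poles at separated points are handled by the method used for principal value currents \cite{HL,Samuelsson}.

\section{Neural architecture and spectral windows}
\label{sec:architecture}

Lengths are measured in units of the radius of the quantization circle. A \emph{window} is a measurable function $W:(0,\infty)\to[0,1]$ that vanishes outside an interval $[\Lambda_{\rm IR},\Lambda]\subset(0,\infty)$ and equals one on a plateau $[k_-,k_+]$ with $k_-<k_+$. Put
\begin{equation}
\ell=\int_0^\infty W(\kappa)\dk,\qquad g=\frac{\ell}{N}.
\end{equation}
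The quantity $\ell$ is called $L_w$ in \cite{Robinson}. The field is
\begin{equation}
\phi_N(x)=2\sqrt g\sum_{j=1}^N\cos(k_j\cdot x+\gamma_j).
\label{eq:field}
\end{equation}
All parameters are independent. The phases $\gamma_j$ are uniform, and each momentum $k=\kappa e^{i\vartheta}$ has the law $\ell^{-1}W(\kappa)\,(d\kappa/\kappa)\,d\vartheta/2\pi$. Thus $1/g$ is the mean number of features per unit of $\log\kappa$ on the plateau. We write $\E_\gamma$ for the phase average at fixed momenta.

With $z=x^1+ix^2$ and $k\cdot z=\operatorname{Re}(\bar kz)$, the current and stress tensor are
\begin{equation}
J_N=i\partial\phi_N=-\frac{\sqrt g}{2}\sum_{j=1}^N\sum_{\epsilon=\pm1}\epsilon\,\bar k_j\,e^{i\epsilon(k_j\cdot z+\gamma_j)},
\qquad
T_N=\frac12\left(J_N^2-\E_\gamma J_N^2\right).
\label{eq:JT}
\end{equation}

An \emph{admissible path} is a sequence of windows with $k_-\to0$ and $k_+\to\infty$, so that $\ell\to\infty$. The integers $N$ and $L$ may vary along the path. Two special classes will appear.
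\begin{itemize}
\item A path is \emph{smooth} if each $W$ is $C^\infty$ and each logarithmic derivative $(\kappa\partial_\kappa)^jW$ is bounded uniformly along the path.
\item The \emph{raised-cosine} window of \cite{Robinson} has a fixed $0<\tau<\frac12$ and two ramps of logarithmic length $\Delta=\tau\log(\Lambda/\Lambda_{\rm IR})$. At logarithmic distance $t\le\Delta$ inside either cutoff, $W=\sin^2(\pi t/2\Delta)$. Here $\ell=(1-\tau)\Delta/\tau$, and eventually $\Delta\le\log\Lambda\le\Delta/\tau$ on an admissible path.
\end{itemize}
Unless one of these classes is named, the window is arbitrary and may be sharp. Bessel functions are written $\BJ_\nu$, and we use their classical identities as in \cite{Watson}. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

\section{From a finite network to the Virasoro algebra}
\label{sec:pairing}

\subsection{Averaged contour modes}

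The Jacobi--Anger expansion of \eqref{eq:JT} gives the mode on a circle,
\begin{equation}
a_m(R)=\oint_{|z|=R}\frac{dz}{2\pi i}\,z^mJ_N(z)
=-\frac{\sqrt g}{2}\,i^{m+1}\sum_{j}e^{im\vartheta_j}b_m(\kappa_j,R)\sum_{\epsilon}\epsilon^me^{i\epsilon\gamma_j},
\end{equation}
where $b_m(\kappa,R)=\kappa R^{m+1}\BJ_{m+1}(\kappa R)$. Hence
\begin{equation}
\E_\gamma[a_m(R)a_n(R')]=-\frac g2\,i^{m-n}\,\one_{m+n\ {\rm even}}\sum_je^{i(m+n)\vartheta_j}\,b_m(\kappa_j,R)\,b_n(\kappa_j,R').
\label{eq:modecov}
\end{equation}

Fix a probability density $\psi\in C_c^\infty(0,1)$. For $1\le|m|,|n|\le L$ define outer and inner modes and their ordering discontinuity by
\begin{equation}
a_m^\pm=\int_0^1\psi(u)\,a_m\bigl(e^{\pm u/|m|}\bigr)\,du,
\qquad
(\Omega_N)_{mn}=\E_\gamma\bigl[a_m^+a_n^--a_m^-a_n^+\bigr].
\label{eq:pairing}
\end{equation}
Every outer contour encloses every inner one. For the kernel $(z-w)^{-2}$ the averaging therefore has no effect, and the target is the canonical form $(\Omega_0)_{mn}=m\delta_{m+n,0}$.

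At finite cutoff the averaging suppresses features with $\kappa\gg|m|$, which contribute noise but almost no signal. Letting the contours merge at the rate $1/|m|$ keeps the factor $R^m$ bounded. Mode $m$ then responds mainly to features with $\kappa\asymp|m|$, of which there are of order $N/\ell$.

\subsection{Width thresholds}

Let $D=\operatorname{diag}(|m|)$. We use the relative Frobenius error of \cite{Robinson} and a weighted operator error,
\begin{equation}
\delta_N=\frac{\|\Omega_N-\Omega_0\|_F}{\|\Omega_0\|_F},
\qquad
\eta_N=\max_{s\in\{0,\frac12,1\}}\bigl\|D^{s-\frac12}(\Omega_N-\Omega_0)D^{-s-\frac12}\bigr\|.
\label{eq:errors}
\end{equation}
By antisymmetry, replacing $s$ with $-s$ does not change the norm. Since $\frac23L^3\le\|\Omega_0\|_F^2\le2L^3$, we have $\delta_N\le\sqrt3\,\eta_N$.

\begin{theorem}
\label{thm:pairing}
Let $W$ be any window with $k_-\le1\le L\le k_+$. For an integer $q\ge1$ put $\beta_q=k_-^4+(L/k_+)^{2q}$. For every $N$ and $0<\eta\le1$, the averaged pairing \eqref{eq:pairing} satisfies
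\begin{align}
\PP\bigl[\eta_N>C_q\beta_q+\eta\bigr]&\le12L\exp\left(-\frac{\eta^2N}{C\ell L}\right),
\label{eq:opbound}\\
\E\,\delta_N^2&\le C_q^2\beta_q^2+C\,\frac{\ell L}{N}.
\label{eq:frobbound}
\end{align}
Here $C$ depends only on $\psi$, and $C_q$ only on $\psi$ and $q$. Along any admissible path with $L/k_+\to0$,
\begin{equation}
\delta_N\to0\ \text{in probability}\quad\Longleftrightarrow\quad\frac{N}{\ell L}\to\infty .
\label{eq:iff}
\end{equation}
\end{theorem}

On these paths $N\gg\ell L\log(2L)$ is therefore sufficient for $\eta_N\to0$ in probability, and $N\gg\ell L$ is necessary.

The factor $\ell$ comes from spreading features evenly over all scales. For the pairing it can be removed by allowing the amplitudes to depend on the momenta. Set
\begin{equation}
\Xi_L(\kappa)=\min(\kappa,L^2/\kappa),\qquad\int_0^\infty\Xi_L(\kappa)\dk=2L.
\end{equation}

\begin{corollary}
\label{cor:free}
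Draw $\kappa_j$ from $(2L)^{-1}\Xi_L(\kappa)\,d\kappa/\kappa$, with no cutoffs, and replace $\ell$ in the amplitude of feature $j$ by $2L/\Xi_L(\kappa_j)$. Then $\E\,\Omega_N=\Omega_0$ and
\begin{equation}
\PP[\eta_N>\eta]\le12L\,e^{-\eta^2N/(CL)},\qquad0<\eta\le1.
\end{equation}
Conversely, for any choice of $N$ momenta and amplitudes and any linear functionals $a_m^\pm$ of the field, $\eta_N<1$ requires $N\ge L/2$.
\end{corollary}

We also determine the threshold for the original prescription of \cite{Robinson}. Fix $R_*>1$, and let $\Omega_N^\circ$ be the pairing \eqref{eq:pairing} with $a_m^\pm$ replaced by $a_m(R_*^{\pm1})$.

\begin{theorem}
\label{thm:circles}
Fix $L$, $R_*$ and $\tau$. Along an admissible path of raised-cosine windows, $\Omega_N^\circ\to\Omega_0$ in probability if and only if $N\ell/\Lambda^2\to\infty$. Under this condition, every ensemble correlator of $J_N$ and $T_N$ at distinct points converges to its Fock vacuum value.
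\end{theorem}

\subsection{Fock readout and Virasoro action}

Let $\mathcal F_a$, $a\in\mathbb R$, be the Fock module with $[u_m,u_n^\dagger]=\delta_{mn}$ for $m,n\ge1$. Its modes are $\ha_m=\sqrt m\,u_m$, $\ha_{-m}=\ha_m^\dagger$ and $\ha_0=a$. The Sugawara operators $\hL_m=\frac12\sum_p:\!\ha_{m-p}\ha_p\!:$ satisfy the Virasoro relations with $c=1$. The level is the eigenvalue of $\hL_0-a^2/2$.

The readout of \cite{Robinson} starts from the mixed block $G_{mn}=(\Omega_N)_{m,-n}$, $1\le m,n\le L$. With $D$ restricted to positive indices, put
\begin{equation}
H=\tfrac12(G+G^\dagger),\qquad h=D^{-1/2}HD^{-1/2}.
\end{equation}
The readout exists when $h>0$. Its oscillators are
\begin{equation}
\ha_m^N=\sqrt m\sum_{n=1}^L(h^{1/2})_{mn}u_n,\qquad\ha^N_{-m}=(\ha_m^N)^\dagger,\qquad\ha_0^N=a,
\end{equation}
for $1\le m\le L$, and they have the measured commutators $[\ha_m^N,\ha_{-n}^N]=H_{mn}$. We insert them in the Sugawara formula without further correction:
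\begin{equation}
\hL_m^N=\frac12\sum_{|p|\le L,\ |m-p|\le L}:\!\ha^N_{m-p}\ha^N_p\!:\,.
\label{eq:LN}
\end{equation}
Write $\|v\|_1=\|(1+\hL_0)v\|$ for the energy norm.

\begin{theorem}
\label{thm:virasoro}
If $\eta_N<1$, the readout exists. For every $a\in\mathbb R$, every $m\in\mathbb Z$ and every $v\in\mathcal F_a$ of level at most $L-|m|$,
\begin{equation}
\bigl\|(\hL_m^N-\hL_m)v\bigr\|\le6\,\eta_N(1+|m|)^{3/2}\,\|v\|_1 .
\label{eq:energy}
\end{equation}
For $v,w$ of level at most $L-|m|-|n|$, and with an absolute constant $C$,
\begin{multline}
\Bigl|\Bigl\langle w,\Bigl([\hL_m^N,\hL_n^N]-(m-n)\hL^N_{m+n}-\frac{m^3-m}{12}\delta_{m+n,0}\Bigr)v\Bigr\rangle\Bigr|\\
\le C\eta_N(1+|m|+|n|)^3\,\|v\|_1\|w\|_1 .
\label{eq:commutator}
\end{multline}
If $L\to\infty$ and $\eta_N\to0$, then for every real smooth function $f=\sum_mf_me^{im\theta}$ on the circle,
\begin{equation}
\exp\Bigl(i\sum_mf_m\hL_m^N\Bigr)\longrightarrow\exp\Bigl(i\sum_mf_m\hL_m\Bigr)\quad\text{strongly},
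\label{eq:group}
\end{equation}
where the sums denote their self-adjoint closures.
\end{theorem}

The constants do not depend on the level, the charge or $L$. Equation~\eqref{eq:energy} is the usual energy bound for $\hL_m$ multiplied by $\eta_N$, so it measures a relative error. The unitaries on the right of \eqref{eq:group} implement the flows of vector fields on the circle \cite{GW}. Combining theorems~\ref{thm:pairing} and~\ref{thm:virasoro}, the readout exists with probability tending to one, and all these limits hold in probability, along any admissible path with
\begin{equation}
L\to\infty,\qquad\frac{L}{k_+}\to0,\qquad\frac{N}{\ell L\log L}\to\infty .
\end{equation}
Such an $L$ can be chosen whenever $N/\ell\to\infty$.

\section{Conformal correlators and charged sectors}
\label{sec:correlators}

The correlators of \eqref{eq:JT} test the algebra with no choice of readout. To select a charged sector, take a real radial function $\varrho\in C_c^\infty(\C)$ that vanishes on an open annulus $\mathcal A$ centred at the origin. We require its integral to be $+1$ over the disc enclosed by $\mathcal A$ and $-1$ over the exterior. For $a\in\mathbb R$ define
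\begin{equation}
\langle\mathcal O\rangle_{N,a}=\frac{\E[\mathcal O\,e^{ia\phi_N(\varrho)}]}{\E[e^{ia\phi_N(\varrho)}]},\qquad\phi_N(\varrho)=\int\varrho\,\phi_N\,d^2x .
\end{equation}
We ask when
\begin{equation}
\Bigl\langle\prod_{i\le r}T_N(z_i)\prod_{r<i\le d}J_N(z_i)\Bigr\rangle_{N,a}
\longrightarrow
\langle a|\,\mathcal R\prod_{i\le r}\widehat T(z_i)\prod_{r<i\le d}\widehat J(z_i)\,|a\rangle
\label{eq:corr}
\end{equation}
on the set of configurations of distinct points in $\mathcal A$. For $a=0$ the annulus may be replaced by the plane. Here $\widehat J=\sum_m\ha_mz^{-m-1}$, $\widehat T=\frac12:\!\widehat J^2\!:$, and $\mathcal R$ is radial ordering. The right side is the rational function given by Wick's rule with mean $a/z$, contraction $(z-w)^{-2}$ and no self-contractions.

\begin{theorem}
\label{thm:corr}
Consider an admissible path.
\begin{enumerate}
\item[(i)] If $N/\ell\to\infty$, then \eqref{eq:corr} holds in the sense of distributions for $r=0$ and all $d,a$.
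\item[(ii)] If in addition the path is smooth, then \eqref{eq:corr} holds for all $r,d,a$, both pointwise and in the sense of distributions.
\item[(iii)] If \eqref{eq:corr} holds in the sense of distributions for $r=0$, $d=4$ and $a=0$, then $N/\ell\to\infty$.
\end{enumerate}
\end{theorem}

Distributional convergence lets us integrate the stress tensors over contours. Let $\psi_1,\dots,\psi_r$ be smooth probability densities on the radii of $\mathcal A$, supported in disjoint compact intervals in decreasing order. Under the assumptions of (ii),
\begin{equation}
\Bigl\langle\prod_{i=1}^r\int dR\,\psi_i(R)\oint_{|z|=R}\frac{dz}{2\pi i}\,z^{m_i+1}T_N(z)\Bigr\rangle_{N,a}
\longrightarrow\langle a|\hL_{m_1}\cdots\hL_{m_r}|a\rangle .
\end{equation}
All matrix elements of the Virasoro module with $c=1$ and weight $a^2/2$ thus arise from commuting neural observables in the joint limit.

The threshold is visible in the two-point function. On a smooth path with $\ell/N\to g_*<\infty$, appendix~\ref{app:corrproof} gives, for $z\ne w$,
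\begin{equation}
\E[T_N(z)T_N(w)]\longrightarrow\frac{1+\frac{3}{16}g_*}{2(z-w)^4}.
\label{eq:cshift}
\end{equation}
An infinitely wide network therefore has the wrong central coefficient if the number of features per scale stays finite.

\section{Discussion and outlook}

The accuracy of the neural Virasoro algebra is governed by the feature density $N/\ell$. Smeared current correlators converge exactly when this density diverges. For averaged contours and modes inside the plateau, the same density gives the number of oscillators that the network supports, up to a logarithm. The power of $\Lambda$ in theorem~\ref{thm:circles} is the cost of evaluating the current on sharp circles.

Some questions remain. The Frobenius threshold is exact, but our necessary and sufficient conditions for $\eta_N\to0$ differ by $\log(2L)$, and we do not know whether that factor is needed. At logarithmic width our stress-tensor result assumes a smooth window, and the charges are smeared. We have not treated pointlike vertex operators or the fermionic, ghost and boundary sectors of \cite{Robinson}. Finally, positivity of $H$ concerns finitely many projected modes. It does not assert reflection positivity of the finite-width ensemble, which is obstructed \cite{FM,Harvey}.

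\appendix

\section{Feature and contour estimates}

In appendices~\ref{app:bessel}--\ref{app:lower} we write $\mu=|m|$. By \eqref{eq:modecov}, $\Omega_N=N^{-1}\sum_jX(k_j)$, where
\begin{align}
X_{mn}&=-\frac\ell2\,i^{m-n}\,\one_{m+n\ {\rm even}}\sqrt{|mn|}\;e^{i(m+n)\vartheta}\bigl(p_m^+p_n^--p_m^-p_n^+\bigr),
\label{eq:X}\\
p_m^\pm(\kappa)&=\mu^{-1/2}\int_0^1\psi(u)\,b_m\bigl(\kappa,e^{\pm u/\mu}\bigr)\,du .
\end{align}
The matrix $X$ has rank at most four, two for each parity. Define
\begin{equation}
P_m=\sqrt{(p_m^+)^2+(p_m^-)^2},\qquad
w_m=\max\Bigl(\frac{1+\kappa}{\mu},\frac{\mu}{1+\kappa}\Bigr),\qquad Q_m=w_mP_m .
\end{equation}
The last bracket in \eqref{eq:X} has modulus at most $P_mP_n$.

\subsection{Bessel averages}
\label{app:bessel}

\begin{lemma}
\label{lem:bessel}
For every integer $q\ge0$, uniformly in $m\neq0$, $L\ge1$ and $\kappa>0$,
\begin{align}
\sum_{1\le|m|\le L}(\kappa/\mu)^{2q-2}P_m^2&\le C_qL,
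&\int_0^\infty(\kappa/\mu)^{2q}P_m^2\dk&\le C_q,
\label{eq:P}\\
\sum_{1\le|m|\le L}Q_m^2&\le C\,\Xi_L(\kappa),
&\int_0^\infty Q_m^2\dk&\le C.
\label{eq:Q}
\end{align}
\end{lemma}

\begin{proof}
For $f\in C_c^\infty(-1,1)$ let $B_\nu[f]=\int f(u)\BJ_\nu(\kappa e^{u/\mu})\,du$. The recurrence
\begin{equation}
x\BJ_\nu(x)=(x\partial_x+\nu+1)\BJ_{\nu+1}(x)
\label{eq:recurrence}
\end{equation}
and an integration by parts give
\[
\frac\kappa\mu B_\nu[f]=B_{\nu+1}\Bigl[\Bigl(\frac{\nu+1}{\mu}-\partial_u\Bigr)\bigl(e^{-u/\mu}f\bigr)\Bigr].
\]
Starting from $f_{m,0}^\pm(u)=\psi(\pm u)e^{(m+1)u/\mu}$, induction on $q$ yields
\begin{equation}
(\kappa/\mu)^{q-1}p_m^\pm=\mu^{1/2}B_{m+1+q}[f^\pm_{m,q}],
\label{eq:rep}
\end{equation}
where $f^\pm_{m,q}\in C_c^\infty(-1,1)$ and each of its derivatives are bounded uniformly in $m$. By Cauchy--Schwarz and the substitution $t=u/\mu$,
\begin{equation}
(\kappa/\mu)^{2q-2}P_m^2\le C_q\mu^2\int_{|t|\le1/\mu}\BJ_{m+1+q}(\kappa e^t)^2\,dt .
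\label{eq:CS}
\end{equation}
Since $\sum_{\nu\in\mathbb Z}\BJ_\nu^2=1$, the sum of the right side over $M\le\mu<2M$ is at most $8C_qM$. Summing over dyadic $M\le L$ proves the first bound in \eqref{eq:P}.

The Hankel transform $\mathcal H_\nu F(\kappa)=\int_0^\infty F(R)\BJ_\nu(\kappa R)R\,dR$ is unitary on $L^2(R\,dR)$ for integer $\nu$. We have $B_\nu[f]=\mathcal H_\nu[\mu R^{-2}f(\mu\log R)]$, so \eqref{eq:rep} gives
\[
\int_0^\infty(\kappa/\mu)^{2q}(p_m^\pm)^2\dk=\int f_{m,q}^\pm(u)^2e^{-2u/\mu}\,du\le C_q .
\]
This is the second bound in \eqref{eq:P}.

For \eqref{eq:Q} we use
\begin{equation}
w_m^2\le2+2(\kappa/\mu)^2+\mu^2/(1+\kappa)^2 .
\label{eq:w}
\end{equation}
In the integral, the first two terms are covered by \eqref{eq:P}, and so is the third if $m=-1$. If $m\ne-1$, use \eqref{eq:CS} with $q=0$ and $\int_0^\infty\BJ_\nu(x)^2dx/x=1/(2|\nu|)$. The third term then contributes at most $C\mu/|m+1|\le2C$.

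It remains to bound the sum. If $\kappa\ge L$, then $w_m^2\le4(L/\kappa)^2(\kappa/\mu)^4$, and \eqref{eq:P} with $q=3$ bounds the sum by $CL^3/\kappa^2\le CL^2/\kappa$. Let $\kappa\le L$. The modes with $\mu\le10\kappa$, if there are any, contribute at most $C\kappa$. This follows from \eqref{eq:w} and from \eqref{eq:P} with $q=0,1,2$ and $L$ replaced by $\lfloor10\kappa\rfloor$. For the other modes, shifting the contour in Bessel's integral gives $|\BJ_\nu(x)|\le e^{x\sinh1-|\nu|}$. For $0\le x\le e\kappa$ and $\mu>10\kappa$ we obtain
\[
|\BJ_{m+1}(x)|\le e^{4\kappa+1-\mu}\le e^{1-\kappa-\mu/2}.
\]
Also $w_m\le2\mu$, so these modes contribute at most $C\kappa^2e^{-2\kappa}\sum_\mu\mu^2e^{-\mu}\le C\kappa$.
\end{proof}

\subsection{Regulator and sampling errors}
\label{app:upper}

We prove \eqref{eq:opbound}, \eqref{eq:frobbound} and corollary~\ref{cor:free}.

\paragraph{The mean.}
The angular average makes $\E X$ antidiagonal. For $m>0$,
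\begin{equation}
\E X_{m,-m}=-\frac{(-1)^mm}{2}\int_0^\infty W\,\bigl(p_m^+p_{-m}^--p_m^-p_{-m}^+\bigr)\dk .
\label{eq:mean}
\end{equation}
We first show that the right side equals $m$ when $W$ is replaced by one. Let $\psi_1,\psi_2\in C_c^\infty(0,\infty)$ be probability densities, and put $\Psi_1(R)=\int_R^\infty\psi_1$. From $\partial_R[R^\nu\BJ_\nu(\kappa R)]=\kappa R^\nu\BJ_{\nu-1}(\kappa R)$ we get
\[
\int\psi_1b_m\,dR=\kappa^2\,\mathcal H_m[R^m\Psi_1],\qquad
\int\psi_2b_{-m}\,dR=(-1)^m\,\mathcal H_m\bigl[R^{m-1}(R^{1-2m}\psi_2)'\bigr].
\]
Unitarity of $\mathcal H_m$ gives
\[
-\frac{(-1)^m}{2}\int_0^\infty\Bigl(\int\psi_1b_m\,dR\Bigr)\Bigl(\int\psi_2b_{-m}\,dR\Bigr)\dk
=-\frac12\int\Psi_1R^{2m}(R^{1-2m}\psi_2)'\,dR .
\]
If the radii of $\psi_1$ exceed those of $\psi_2$, then $\Psi_1=1$ on the support of $\psi_2$ and the result is $m$. In the opposite order $\Psi_1=0$ there and the result is zero. This proves the claim.

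For $\kappa\le1$ and $m>0$, the bounds $|\BJ_\nu|\le1$ and $|\BJ_{m+1}(x)|\le(x/2)^{m+1}/(m+1)!$ give $P_{-m}\le C\kappa$ and $P_m\le C\kappa^3$. For $\kappa\ge k_+$ we use the integral in \eqref{eq:P}. Therefore
\begin{equation}
\Bigl|\frac{\E X_{m,-m}}{m}-1\Bigr|\le\frac12\int_{\kappa\notin[k_-,k_+]}P_mP_{-m}\dk\le C_q\beta_q .
\label{eq:bias}
\end{equation}
Negative $m$ follow by antisymmetry. Since the mean is antidiagonal, it contributes at most $C_q\beta_q$ to either error in \eqref{eq:errors}.

\paragraph{The fluctuation.}
We use the matrix Bernstein inequality \cite[Theorem 1.6]{Tropp}. Suppose that $Z_j$ are independent centred $d\times d$ matrices with $\|Z_j\|\le K$, and that $\sum_j\E Z_jZ_j^\dagger$ and $\sum_j\E Z_j^\dagger Z_j$ have norm at most $V$. Then
\[
\PP\Bigl[\Bigl\|\sum_jZ_j\Bigr\|\ge\eta\Bigr]\le2d\exp\Bigl(-\frac{\eta^2/2}{V+K\eta/3}\Bigr).
\]
Fix $s\in\{0,\frac12,1\}$ and put $Y=D^{s-1/2}XD^{-s-1/2}$. Since $|m/n|^s\le w_mw_n$, we have $|Y_{mn}|\le\frac\ell2Q_mQ_n$. Lemma~\ref{lem:bessel} gives
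\[
\|Y\|\le\frac\ell2\sum_mQ_m^2\le C\ell\,\Xi_L(\kappa)\le C\ell L .
\]
The entry $(YY^\dagger)_{mm'}$ depends on the angle only through $e^{i(m-m')\vartheta}$. Hence $\E YY^\dagger$ is diagonal, with entries
\[
\sum_n\E|Y_{mn}|^2\le\frac{\ell^2}{4}\,\E\Bigl[Q_m^2\sum_nQ_n^2\Bigr]\le C\ell L\int_0^\infty Q_m^2\dk\le C\ell L .
\]
The same holds for $\E Y^\dagger Y$, and centring can only decrease these positive matrices. Apply the inequality to $Z_j=(Y(k_j)-\E Y)/N$, with $d=2L$ and $K,V\le CgL$. A union bound over the three values of $s$ proves \eqref{eq:opbound}.

For the Frobenius norm,
\begin{equation}
\|X\|_F\le\frac\ell2\sum_m\mu P_m^2\le C\ell L\,\Xi_L(\kappa).
\label{eq:XF}
\end{equation}
As $\int\Xi_L^2\,d\kappa/\kappa=L^2$, we find $\E\|X\|_F^2\le C\ell L^4$. Dividing by $N\|\Omega_0\|_F^2$ and adding the squared bias proves \eqref{eq:frobbound}, and with it sufficiency in \eqref{eq:iff}.

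\paragraph{Proof of corollary~\ref{cor:free}.}
Now $\ell$ in \eqref{eq:X} is replaced by $\ell(\kappa)=2L/\Xi_L(\kappa)$, and $\E[\ell(\kappa)F(\kappa)]=\int F\,d\kappa/\kappa$. The mean is \eqref{eq:mean} with $W=1$, so it is exact. By \eqref{eq:Q}, $\ell(\kappa)\sum_mQ_m^2\le CL$. The preceding argument then applies with $K,V\le CL/N$.

For the converse, a cosine of fixed momentum stays in a two-dimensional space of functions as its phase varies. The matrix $\E_\gamma[a_m^+a_n^-]$ thus has rank at most $2N$, and $\Omega_N$ has rank at most $4N$. Since $D^{-1/2}\Omega_0D^{-1/2}$ is unitary, $\eta_N<1$ forces $\Omega_N$ to have rank $2L$. \qed

\subsection{The lower bound for averaged contours}
\label{app:lower}

We prove necessity in \eqref{eq:iff}. Let $\mathrm t(A)=\sum_m\operatorname{sgn}(m)A_{m,-m}$. This is the trace of $A$ against a unitary matrix, so $|\mathrm t(A)|\le\sqrt{\operatorname{rank}A}\,\|A\|_F$. By \eqref{eq:bias},
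\[
\E\,\mathrm t(X)=(1+o(1))\,\mathrm t(\Omega_0),\qquad\mathrm t(\Omega_0)=L(L+1).
\]
Let $I=[L/b,bL]$, so that $\int_{\kappa\notin I}\Xi_L\,d\kappa/\kappa=2L/b$. By \eqref{eq:XF} we can fix $b>1$, depending only on $\psi$, such that
\begin{equation}
\E\bigl[|\mathrm t(X)|\one_{\kappa\notin I}\bigr]\le\frac{L^2}{4},
\qquad\text{while}\qquad\PP[\kappa\in I]\le\frac{2\log b}{\ell}.
\label{eq:band}
\end{equation}
Suppose that $gL$ is bounded below by a positive constant along a subsequence. Passing to a further subsequence, either $g\to\infty$ or $g$ is bounded.

If $g\to\infty$, then with probability tending to one no momentum lies in $I$. By Markov's inequality, the features outside $I$ contribute at most $L^2/2$ to $|\mathrm t(\Omega_N)|$ with probability at least $\frac12$. When both events occur, $\sqrt{2L}\,\|\Omega_N-\Omega_0\|_F\ge L^2/2$, and so $\delta_N\ge\frac14$.

Let $g$ be bounded. Eventually $\E[|\mathrm t(X)|\one_{\kappa\in I}]\ge L^2/2$. Cauchy--Schwarz and \eqref{eq:band} give
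\[
\E\|X\|_F^2\ge\tfrac14\,\E|\mathrm t(X)|^2\ge\ell L^4/C .
\]
On the other hand, $\|\E X\|_F^2\le CL^3$ and $\ell\to\infty$. The normalized fluctuation $Z=(\Omega_N-\E\Omega_N)/\|\Omega_0\|_F$ therefore has $V:=\E\|Z\|_F^2\ge gL/C$. It is a sum of independent centred terms $Z_j$, and \eqref{eq:XF} gives $\|Z_j\|_F^2\le Cg^2L\le C'V$. Expanding the fourth moment,
\begin{equation}
\E\|Z\|_F^4\le3V^2+\sum_j\E\|Z_j\|_F^4\le(3+C')V^2 .
\label{eq:fourth}
\end{equation}
The Paley--Zygmund inequality gives $\PP[\|Z\|_F^2\ge V/2]\ge1/(12+4C')$. Since $V$ is bounded below and the bias vanishes, $\delta_N$ does not tend to zero in probability. This completes the proof of theorem~\ref{thm:pairing}. \qed

\subsection{Fixed circles}

We prove the pairing statement of theorem~\ref{thm:circles}. Constants may now depend on $L$, $R_*$ and $\tau$. Write $\Omega_N^\circ=N^{-1}\sum_jX^\circ(k_j)$. The ensemble current kernel tends to $(z-w)^{-2}$ locally uniformly off the diagonal; see \cite{Robinson}, or \eqref{eq:chilimit} below. Hence $\E X^\circ\to\Omega_0$.

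Equation~\eqref{eq:modecov} and $|\BJ_\nu(x)|\le C_\nu x^{-1/2}$ give $\|X^\circ\|_F\le C\ell\kappa$. For all $\kappa\le\Lambda$ the raised cosine satisfies $W(\kappa)\le(\pi/2\Delta)^2\log^2(\Lambda/\kappa)$. Since $\Delta\asymp\ell$,
\begin{equation}
\E\|X^\circ\|_F^2\le C\Lambda^2/\ell,\qquad\E\|X^\circ\|_F^4\le C\ell\Lambda^4 .
\label{eq:circlemoments}
\end{equation}
The first bound proves sufficiency.

For necessity consider the real entry $\xi=X^\circ_{1,-1}$. The large-argument expansion of the Bessel functions gives
\begin{align*}
\xi&=\frac{\ell\kappa^2}{2}\Bigl[R_*^2\,\BJ_2(\kappa R_*)\BJ_0(\kappa/R_*)-R_*^{-2}\,\BJ_2(\kappa/R_*)\BJ_0(\kappa R_*)\Bigr]\\
&=-\frac{\ell\kappa}{\pi}(R_*^2-R_*^{-2})\cos\Bigl(\kappa R_*-\frac\pi4\Bigr)\cos\Bigl(\frac{\kappa}{R_*}-\frac\pi4\Bigr)+O(\ell).
\end{align*}
Each cosine is small only near an arithmetic progression. Thus $|\xi|\ge\ell\kappa/C$ on at least half of every interval $[K,2K]$ with $K$ large. On $[\Lambda/4,\Lambda/2]$ we have $W\ge1/(C\Delta^2)$. Together with $\E\xi\to1$ and \eqref{eq:circlemoments}, this gives
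\[
\operatorname{Var}\xi\asymp\Lambda^2/\ell,\qquad\E(\xi-\E\xi)^4\le C\ell^3(\operatorname{Var}\xi)^2 .
\]

Suppose that $N\ell/\Lambda^2$ is bounded along a subsequence, and put $\bar\xi=(\Omega_N^\circ)_{1,-1}$. Its variance is bounded below. If $N\ge\ell^3$, its fourth central moment is at most a constant times its squared variance, by the expansion in \eqref{eq:fourth}. The Paley--Zygmund inequality then excludes convergence to one.

If $N<\ell^3$, a single feature suffices. On $[\Lambda e^{-\Delta/2},\Lambda e^{-\Delta/4}]$ we have $W\ge\sin^2(\pi/8)$ and $\kappa\ge\sqrt\Lambda$. Hence $|\xi|\ge\ell\sqrt\Lambda/C$ with probability bounded below. The infrared ramp has the fixed probability $\Delta/2\ell$, and there $|\xi|\le C\ell$. Denote independent copies by primes. As $\ell^3\ll\sqrt\Lambda$, the probability that $|\xi-\xi'|\ge N$ is bounded below. The sum of the other $N-1$ differences is independent and symmetric, so
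\[
2\,\PP\bigl[|\bar\xi-1|\ge\tfrac12\bigr]\ge\PP\bigl[|\bar\xi-\bar\xi'|\ge1\bigr]\ge\tfrac12\,\PP\bigl[|\xi-\xi'|\ge N\bigr].
\]
This again excludes convergence. The correlator statement of theorem~\ref{thm:circles} is proved at the end of appendix~\ref{app:corrproof}.

\section{Fock-space estimates}

We prove theorem~\ref{thm:virasoro}, writing $\eta=\eta_N<1$. The block $G-D$ is a submatrix of $\Omega_N-\Omega_0$, and taking its adjoint exchanges $s$ and $-s$ in \eqref{eq:errors}. Hence $\|D^s(h-1)D^{-s}\|\le\eta$ for $s\in\{0,\pm\frac12,\pm1\}$. In particular $h>0$. For $S=h^{1/2}$ and the same values of $s$, the binomial series gives
\begin{equation}
\|D^s(S-1)D^{-s}\|\le1-\sqrt{1-\eta}\le\eta .
\label{eq:S}
\end{equation}

Let $\hL_m^{(L)}$ be \eqref{eq:LN} with $S=1$, and let $\mathcal N\le\hL_0-a^2/2$ be the number operator. We bound the three types of terms in $\hL_m^N-\hL_m^{(L)}$ on a vector $v$ of arbitrary finite level, using $(1+\eta)^2-1\le3\eta$.

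\paragraph{One creator and one annihilator.}
These terms sum to $\sum A_{pp'}u_p^\dagger u_{p'}$, where $A=SMS-M$ and $M_{pp'}=\sqrt{pp'}\,\delta_{p',p+m}$ for $1\le p,p'\le L$. We have $\|MD^{-1}\|\le\sqrt{1+|m|}$ and $\|D^{-1/2}MD^{-1/2}\|\le1$. By \eqref{eq:S}, both $\|AD^{-1}\|$ and $\|D^{-1/2}AD^{-1/2}\|$ are at most $K=3\eta\sqrt{1+|m|}$.

Extend $A$ by zero and $D$ by $\operatorname{diag}(p)$ to all positive modes. On each particle-number sector the operator is $\sum_iA_i$, where $A_i$ acts on particle $i$. The first norm bounds the diagonal terms of $\|\sum_iA_iv\|^2$, and the second bounds the cross terms:
\[
\Bigl\|\sum_iA_iv\Bigr\|^2\le K^2\sum_i\langle v,D_i^2v\rangle+K^2\sum_{i\ne j}\langle v,D_iD_jv\rangle
=K^2\Bigl\|\sum_iD_iv\Bigr\|^2\le K^2\|v\|_1^2 .
\]

\paragraph{A zero mode.}
This term is $a(\ha_m^N-\ha_m)$ if $0<|m|\le L$, and is absent otherwise. Every row of $S-1$ has norm at most $\eta$, and $|a|(\mathcal N+1)^{1/2}\le1+\hL_0$. The contribution is at most $\eta\sqrt{|m|}\,\|v\|_1$.

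\paragraph{Two annihilators or two creators.}
These terms sum to $\frac12\sum A'_{pp'}u_pu_{p'}$ or its adjoint. Here $A'=S^TM'S-M'$ and $M'_{pp'}=\sqrt{pp'}\,\delta_{p+p',|m|}$. We have $\|M'\|_F^2\le|m|^3/6$ and $\|A'\|_F\le3\eta\|M'\|_F$. The contribution is at most
\[
\tfrac12\|A'\|_F\,\|(\mathcal N+2)v\|\le2\eta|m|^{3/2}\|v\|_1 .
\]

\medskip
Adding the three estimates gives the first of the bounds
\begin{equation}
\|(\hL_m^N-\hL_m^{(L)})v\|\le6\eta(1+|m|)^{3/2}\|v\|_1,\qquad
\|\hL_m^{(L)}v\|\le3(1+|m|)^{3/2}\|v\|_1 .
\label{eq:twobounds}
\end{equation}
The second follows from the same argument applied to $M$, $a\ha_m$ and $M'$. It holds for $\hL_m$ as well.

If $v$ has level at most $L-|m|$, every term omitted from $\hL_m^{(L)}$ contains an annihilator of index greater than $L-|m|$. Thus $\hL_m^{(L)}v=\hL_mv$, as observed in \cite{Robinson}, and \eqref{eq:energy} follows.

For \eqref{eq:commutator}, write
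\[
\langle w,[\hL_m^N,\hL_n^N]v\rangle=\langle\hL_{-m}^Nw,\hL_n^Nv\rangle-\langle\hL_{-n}^Nw,\hL_m^Nv\rangle .
\]
Replace each of these four vectors, and $\hL_{m+n}^Nv$, by its exact counterpart. By \eqref{eq:energy} and \eqref{eq:twobounds}, the total error is bounded by the right side of \eqref{eq:commutator}. After the replacement the expression vanishes by the Virasoro relations.

For \eqref{eq:group}, let $v$ have level at most $n_0$. The same bounds give
\[
\Bigl\|\sum_mf_m(\hL_m^N-\hL_m)v\Bigr\|\le6\|v\|_1\sum_m|f_m|(1+|m|)^{3/2}\bigl(\eta+\one_{|m|>L-n_0}\bigr)\longrightarrow0 .
\]
The operator $\sum f_m\hL_m$ is essentially self-adjoint on finite-level vectors \cite{GW,BSM}. The operator $\sum f_m\hL_m^N$ is a symmetric polynomial of degree at most two in finitely many oscillators. Finite-level vectors are analytic for it, so it too is essentially self-adjoint there \cite[Theorem X.39]{RS}. Convergence on a common core implies strong resolvent convergence, and hence strong convergence of the unitary groups \cite[Theorems VIII.25 and VIII.21]{RS}. \qed

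\section{Finite-width correlators}

\subsection{The exact expansion}

For a bounded function $U$ with compact support in $(0,\infty)$, and $n\ge1$, define
\begin{equation}
\chi_n[U](t)=\frac{1}{2^{n-1}(n-1)!}\int_0^\infty U(x/t)\,x^{n}\BJ_n(x)\,\frac{dx}{x},\qquad t>0.
\label{eq:chi}
\end{equation}

Expand the left side of \eqref{eq:corr} using \eqref{eq:JT}. A current has one leg and a stress tensor has two. Each leg carries a point, a feature index and a sign $\epsilon$. Equality of feature indices defines a partition $\pi$ of the legs. The subtraction in $T_N$ removes exactly the terms in which the two legs of a stress tensor have the same index and opposite signs. Call the remaining pairs $(\pi,\epsilon)$ \emph{allowed}. For a block $B\in\pi$ put
\[
n=|B|,\qquad\sigma=\sum_{\text{legs in }B}\epsilon,\qquad\lambda_B=\sum_{\text{legs in }B}\epsilon\,z .
\]
In an allowed term no variable cancels from $\lambda_B$, so $\lambda_B$ is a nonzero linear form on $\C^d$.

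The Fourier transform $\hat\varrho(\kappa)$ is a real radial Schwartz function, of order $\kappa^2$ at the origin. One feature contributes $2\sqrt g\,\hat\varrho(\kappa)\cos\gamma$ to $\phi_N(\varrho)$. A feature carrying no leg therefore averages to
\[
\zeta=\E\,\BJ_0(2a\sqrt g\,\hat\varrho),\qquad|1-\zeta|\le\frac{a^2}{N}\int_0^\infty\hat\varrho^2\dk .
\]
The denominator of $\langle\cdot\rangle_{N,a}$ is $\zeta^N$, which is nonzero for large $N$. For a feature carrying the block $B$, the phase and angular averages are
\[
\int\frac{d\gamma}{2\pi}\,e^{i\sigma\gamma+iy\cos\gamma}=i^\sigma\BJ_\sigma(y),\qquad
\int\frac{d\vartheta}{2\pi}\,\bar k^ne^{ik\cdot\lambda}=\Bigl(\frac{i\kappa|\lambda|}{\lambda}\Bigr)^n\BJ_n(\kappa|\lambda|).
\]
The factor $i^{\sigma+n}$ cancels against $\prod(-\epsilon)=(-1)^ni^{n-\sigma}$. We obtain
\begin{align}
\Bigl\langle\prod T_N\prod J_N\Bigr\rangle_{N,a}
&=2^{-r}\sum_{(\pi,\epsilon)\ {\rm allowed}}\frac{N(N-1)\cdots(N-|\pi|+1)}{(N\zeta)^{|\pi|}}\prod_{B\in\pi}\mathcal G_B,
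\label{eq:expansion}\\
\mathcal G_B&=g^{\frac n2-1}\,\frac{(n-1)!}{2\lambda_B^n}\;\chi_n\bigl[W\,\BJ_\sigma(2a\sqrt g\,\hat\varrho)\bigr](|\lambda_B|).
\label{eq:block}
\end{align}
At finite cutoff $\mathcal G_B$ is bounded and continuous. It vanishes where $\lambda_B=0$, because $\bar k^n$ has zero angular average. For $a=0$ we have $\zeta=1$, and only blocks with $\sigma=0$ contribute.

For smooth $U$, integrating by parts $n$ times with \eqref{eq:recurrence} turns \eqref{eq:chi} into
\begin{equation}
\chi_n[U](t)=2n\int_0^\infty\Bigl[\prod_{j=1}^n\Bigl(1-\frac{\kappa\partial_\kappa}{2j}\Bigr)U\Bigr](x/t)\;\BJ_{2n}(x)\,\frac{dx}{x}.
\label{eq:ibp}
\end{equation}
The function $2n\,\BJ_{2n}(x)/x$ is absolutely integrable and has integral one. Consequently, if the logarithmic derivatives of $U$ are bounded, so are those of $\chi_n[U]$, uniformly in $t>0$. Moreover, along a smooth path
\begin{equation}
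|\chi_n[W](t)-1|\le C\int_{x\notin[tk_-,\,tk_+]}|\BJ_{2n}(x)|\,\frac{dx}{x}\longrightarrow0
\label{eq:chilimit}
\end{equation}
locally uniformly in $t>0$. For $n=2$ this also holds for the raised cosine, which is $C^{1,1}$ with two uniformly bounded logarithmic derivatives.

\subsection{Poles at separated points}

The form $\lambda_B=z_1-z_2+z_3-z_4$ vanishes on parallelograms. With stress tensors, several blocks can be singular on the same set, and their product has no absolute bound uniform in the cutoff. The phases of the holomorphic denominators supply the required cancellation.

\begin{lemma}
\label{lem:pv}
Let $\lambda_1,\dots,\lambda_b$ be nonzero linear forms on $\C^d$, let $n_1,\dots,n_b$ be positive integers, and let $F\in C_c^\infty(\C^d)$. There are constants $C$ and $j_0$ such that
\[
\Bigl|\int_{\C^d}F\prod_{B=1}^b\frac{\chi_B(|\lambda_B|)}{\lambda_B^{n_B}}\Bigr|
\le C\prod_{B=1}^b\ \max_{0\le j\le j_0}\ \sup_{t>0}\bigl|(t\partial_t)^j\chi_B(t)\bigr|
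\]
for all $\chi_B\in C^\infty(0,\infty)$ for which the integrand is bounded.
\end{lemma}

\begin{proof}
Apply Hironaka's theorem \cite{Hironaka} to the polynomial $\Pi=\prod_B\lambda_B$. It provides a proper holomorphic map $\varpi$ from a complex manifold to $\C^d$, biholomorphic over $\{\Pi\ne0\}$, such that $\Pi\circ\varpi$ is locally a coordinate monomial times a nonvanishing function. Each factor then has the same local form, $\lambda_B\circ\varpi=e_B(y)\,y^{\mathbf a_B}$ with $e_B$ nonvanishing.

The set $\varpi^{-1}(\operatorname{supp}F)$ is compact. A partition of unity therefore reduces the integral to finitely many terms
\[
\int y^{-\mathbf b}\,\Phi\bigl(y;|y^{\mathbf a_1}|,\dots,|y^{\mathbf a_b}|\bigr)\,d^{2d}y,
\qquad\Phi(y;s)=\widetilde F(y)\prod_B\chi_B\bigl(s_B|e_B(y)|\bigr).
\]
Here $\mathbf b=\sum_Bn_B\mathbf a_B$. The function $\widetilde F$ is smooth, compactly supported and independent of the $\chi_B$; it includes the Jacobian and the factors $e_B^{-n_B}$. At fixed $s$, the $y$-derivatives of $\Phi$ are bounded in terms of logarithmic derivatives of the $\chi_B$, uniformly in $s\in(0,\infty)^b$.

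Use polar coordinates in each $y_i$. On a torus of fixed radii the arguments $s_B=|y^{\mathbf a_B}|$ are constant. In one complex variable, the Taylor polynomial of $\Phi$ of degree less than $\nu$ has no Fourier component $e^{i\nu\theta}$. The average of $y^{-\nu}\Phi$ over any circle centred at zero is thus at most $C_\nu\sup|\nabla^\nu\Phi|$. Applying this to each variable in turn bounds the torus average by $C\|\Phi(\cdot\,;s)\|_{C^{|\mathbf b|}}$. The radii range over a bounded set, and the lemma follows.
\end{proof}

\subsection{The joint limit}
\label{app:corrproof}

\paragraph{Proof of theorem~\ref{thm:corr}(ii).}
Since $g\to0$, we have $N\to\infty$, and the fraction in \eqref{eq:expansion} tends to one. For $g\le1$, the function $W\BJ_\sigma(2a\sqrt g\,\hat\varrho)$ and each of its logarithmic derivatives are $O(g^{|\sigma|/2})$. By \eqref{eq:ibp},
\[
\mathcal G_B=g^{\frac{n+|\sigma|}{2}-1}\,\lambda_B^{-n}\,\chi_B(|\lambda_B|),
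\]
where $\chi_B$ and its logarithmic derivatives are uniformly bounded. The exponent of $g$ is a nonnegative integer. It vanishes only for $(n,\sigma)=(2,0)$ and $(1,\pm1)$.

A term containing any other block is $O(g)$ after integration against a test function, by lemma~\ref{lem:pv}. It is also $O(g)$ at each fixed configuration, where every $\lambda_B$ is either a fixed nonzero number or makes the term vanish.

An allowed block of type $(2,0)$ joins two different points. By \eqref{eq:ibp} and \eqref{eq:chilimit}, its sum over the two sign choices tends to $(z_i-z_j)^{-2}$. For a block with one leg at $z\in\mathcal A$, dominated convergence in \eqref{eq:chi} shows that the sum over signs tends to
\[
\frac az\,|z|\int_0^\infty\hat\varrho(\kappa)\BJ_1(\kappa|z|)\,d\kappa=\frac az\int_{|x|<|z|}\varrho\,d^2x=\frac az .
\]
Both limits are locally uniform on configurations of distinct points. The surviving terms are exactly the Wick sum on the right of \eqref{eq:corr}.

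\paragraph{Proof of (i).}
Let $r=0$ and integrate against a test function $F$ before averaging the momenta. Each point carries one leg, so this produces the Fourier transform $\hat F$ with the momentum $\pm k_B$ at every point of the block $B$. The integrand is bounded by
\[
C\,|\hat F|\prod_Bg^{\frac{n+|\sigma|}{2}-1}\kappa_B^{\,n},
\]
which is integrable against $\prod_Bd^2k_B/\kappa_B^2$ without any window. Terms with a positive power of $g$ vanish in the limit. The others converge by dominated convergence, since $W\to1$ pointwise. Their limit is the same on every admissible path with $g\to0$, so it equals the limit found in (ii).

\paragraph{Proof of (iii).}
For $a=0$, the four-current function is $1-1/N$ times the regulated Wick sum, plus
\[
3g\sum_{\epsilon_1+\dots+\epsilon_4=0}\frac{\chi_4[W](|\lambda_\epsilon|)}{\lambda_\epsilon^4},\qquad\lambda_\epsilon=\sum_i\epsilon_iz_i .
\]
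Choose four distinct real points in $\mathcal A$ at which no $\lambda_\epsilon$ vanishes. There $\sum_\epsilon\lambda_\epsilon^{-4}>0$. A test function $F\ge0$ supported close enough to this configuration has $A_1=3\int F\sum_\epsilon\lambda_\epsilon^{-4}\ne0$. Let $A_0$ be the integral of $F$ against the continuum Wick sum.

As in (i), the tested coefficients of $1-1/N$ and of $g$ have limits that do not depend on the path. By \eqref{eq:chilimit} these limits are $A_0$ and $A_1$. Since $1/N=g/\ell$ and $\ell\to\infty$, the tested correlator is
\[
A_0+o(1)+g\bigl(A_1+o(1)\bigr).
\]
It tends to $A_0$ only if $g\to0$. \qed

\paragraph{The central coefficient.}
For two stress tensors at $a=0$, the allowed terms are the two pairings and a single block with $\lambda_B=\pm2(z-w)$. With $t=|z-w|$, equation~\eqref{eq:expansion} reads
\[
\E[T_N(z)T_N(w)]=\frac{1}{2(z-w)^4}\Bigl[\Bigl(1-\frac1N\Bigr)\chi_2[W](t)^2+\frac{3g}{16}\,\chi_4[W](2t)\Bigr].
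\]
Together with \eqref{eq:chilimit} this gives \eqref{eq:cshift}.

\paragraph{Correlators for the raised cosine.}
Let $a=0$ and $N\ell/\Lambda^2\to\infty$. Pair blocks converge by \eqref{eq:chilimit} with $n=2$. For even $n\ge4$ we may still integrate by parts twice in \eqref{eq:chi}, which gives
\[
|\chi_n[W](t)|\le C\int_0^{\Lambda t}x^{n-2}|\BJ_{n+2}(x)|\,\frac{dx}{x}\le C(\Lambda t)^{n-5/2}.
\]
At a fixed configuration such a block is therefore $O\bigl((g\Lambda^2)^{n/2-1}\Lambda^{-1/2}\bigr)$. This tends to zero, because $g\Lambda^2=o(\ell^2)$ and $\ell\asymp\log\Lambda$. Only the Wick terms survive, which completes the proof of theorem~\ref{thm:circles}. \qed

\end{document}
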